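# TWO-SAMPLE FUNCTIONAL NONPARAMETRIC MODELS WITH UNEQUAL GAUSSIAN PREDICTOR LAWS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider two samples whose regression functionals differ by a constant factor $\theta$. The common functional is only assumed to be Hölder continuous of order $s\le1$, and the fully observed predictor curve has a different unknown Gaussian law in each sample. Suppose that the Kullback–Leibler divergence between these laws is bounded, the covariance eigenvalues are $O(j^{-\alpha})$ with $\alpha>1$, and the signal on the overlap of the samples is bounded below. We prove that the minimax rate for $\theta$ has exponent $\min(1/2,\alpha s/4)$. Uniform root-$n$ estimation is therefore possible if and only if $\alpha s\ge2$, although the functional itself can in general be estimated only at a logarithmic rate. The estimator has a closed form and uses neither $\alpha$ nor $s$. The obstruction for $\alpha s<2$ persists with noiseless responses. For $\alpha s>2$ we obtain an asymptotically normal estimator, efficient under normal errors, and a Wald test. Under a further moment condition on the likelihood ratio, root-$n$ normality extends to average treatment effects without proportionality.

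*Key words and phrases:* Functional confounder, Gaussian process, minimax rate of convergence, nonparametric functional regression, semiparametric comparison, semiparametric efficiency.

## 1. Introduction

Regression on a random curve is a central topic of functional data analysis; see Ramsay and Silverman (2005), Ferraty and Vieu (2006) and Hsing and Eubank (2015). Its fully nonparametric form is very hard. For Gaussian curves with polynomially decaying eigenvalues, the attainable rates are logarithmic (Mas, 2012). Often, however, the aim is only to compare the regression functionals of two populations.

This paper asks how accurately that can be done. Consider independent copies $(Y_i,X_i,U_i)$, $i=1,\dots,n$, from
$$Y=\theta^{U}r(X)+\varepsilon. \tag{1.1}$$
Here $U\in\{0,1\}$ is the sample label, $\pi=P(U=1)$, $\theta>0$, and $X$ is a random element of $L_2(\mathcal I)$ for a compact interval $\mathcal I$. The error is independent of $(U,X)$, with mean zero and variance $\sigma^2$. Write $P_u$ for the law of $X$ given $U=u$, and $e(X)=P(U=1\mid X)$ for the propensity score.

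Schick (1993) studied (1.1) with a finite-dimensional predictor. Xu, Zhang, and Liang (2019) introduced the functional version. They assumed that $r$ is linear and that $P_0=P_1$, obtained an estimator of $\theta$ that is efficient under normal errors, and proposed nonparametric $r$ as a problem for further work. When $P_0=P_1$, we have $E\{Yh(X)\mid U=1\}=\theta E\{Yh(X)\mid U=0\}$ for every bounded $h$, so an accurate estimate of $r$ is not needed. In observational studies, however, the curves usually differ between the samples. Their effect must then be removed, and it acts through a functional that can hardly be estimated.

Existing methods for such adjustment rely on approximating the nuisance functions well. Double machine learning requires a product of estimation errors to be $o(n^{-1/2})$ (Chernozhukov et al., 2018). Higher-order influence functions (Robins et al., 2008) and the calibration method of Gu (2026) weaken this requirement, but retain a product of approximation errors. For functional covariates, Aneiros-Pérez and Vieu (2006) and Kurisu, Otsu, and Xu (2025) obtained root-$n$ results through kernel smoothers, whose accuracy is governed by small ball probabilities. Miao, Xue, and Zhang (2020) studied propensity score weighting numerically.

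We take $P_0$ and $P_1$ to be Gaussian, with unknown means and unknown covariance operators. We bound their Kullback–Leibler divergence, but impose no smoothness or sparsity on their difference. If $r$ is Hölder of order $s\le1$ and the eigenvalues are $O(j^{-\alpha})$, then under the conditions of Section 2.4 the minimax rate for $\theta$ is
$$n^{-\min(1/2,\ \alpha s/4)+o(1)} .$$
The rate is exactly $n^{-1/2}$ when $\alpha s\ge2$. Lipschitz functionals of curves as rough as Brownian motion lie on this boundary. Neither condition on the design can simply be dropped. For mutually singular laws the information for $\theta$ under normal errors is zero, and over non-Gaussian laws the rate is at best logarithmic. To our knowledge, neither the exponent nor the threshold was previously known.

Several ingredients are classical. Our estimating equation is of the type in Robins, Mark, and Newey (1992). Conditioning on a sufficient statistic to remove design parameters appears in Rosenbaum (1984, 1987) and, for Gaussian covariates, in Huang and Janson (2020). The resulting unbiased density estimator is given by Ghurye and Olkin (1969). We pass to infinite dimensions by combining the transportation inequality of Talagrand (1996) with the random projection of Halko, Martinsson, and Tropp (2011). The lower bound requires a different construction, which hides a confounder in the cross-covariance of two blocks of principal component scores.

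Section 2 presents the estimator and the minimax rate. Section 3 treats efficiency, and Section 4 testing. Section 5 removes proportionality, and Section 6 lists what remains open. The proofs follow in the Supplementary Materials.

## 2. Identifiability and Estimation

Let $P_u=N(\mu_u,K_u)$, and write $E_u$ for expectation given $U=u$. The symbol $\|\cdot\|$ denotes the Hilbert norm of a vector or the operator norm of an operator.

### 2.1 Model Identifiability

By the Feldman–Hájek theorem, two Gaussian laws are either mutually singular, or equivalent with finite Kullback–Leibler divergence (Bogachev, 1998). In the second case $E(Y\mid X,U=1)=\theta E(Y\mid X,U=0)$ almost surely, which identifies $\theta$ unless $r(X)=0$ almost surely. In the first case continuity may still identify $\theta$, but locally uniform root-$n$ estimation is impossible.

**Proposition 1.** *Suppose that $P_0\perp P_1$, $r$ is Hölder of order $s\le1$, and $\varepsilon$ is normal with $\sigma>0$. For every $A>0$ and every estimator $\bar\theta$, there are $\theta_n\to\theta$ and $r_n$, with $r_n-r\to0$ in supremum norm and Hölder seminorm, such that*
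$$\liminf_{n\to\infty}P_{\theta_n,r_n}\big(\sqrt n\,|\bar\theta-\theta_n|\ge A\big)\ge1/4 .$$

### 2.2 Population Moment Equation

For square-integrable $a$ and $h$, model (1.1) implies
$$E\big[\{U-e(X)\}\,a(X)\,\{\theta^{-U}Y-h(X)\}\big]=0. \tag{2.1}$$
We replace $X$ by a projection of dimension $m$, at most $\sqrt n$. The propensity score of the projection has about $m^2$ unknown parameters, so substituting estimates for them would create a large bias. We instead use the propensity score conditional on their sufficient statistics, which involves no unknown parameter.

### 2.3 Estimation

Let $n^{1/4}\le m\le n^{1/2}$ and $k=\lceil\log n\rceil$. Reserve the first $\lceil n^{2/3}\rceil$ observations. With probability tending to one, at least $2m+k^2$ of them have $U=0$. Since the reserved fraction vanishes, we continue to write $n$ for the number of remaining observations, and $n_u$ for the number of those with $U=u$.

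**Step 1.** Pair $2m$ reserved curves with $U=0$. Let $\Pi$ be the orthogonal projection onto the span of the $m$ within-pair differences. Put $Z=\Pi X$, regarded as a vector in $\mathbb R^m$.

**Step 2.** Divide $k^2$ other reserved observations with $U=0$ into $k$ blocks of size $k$. In each block, take the response whose $Z$ is nearest to $z$. Let $\widehat r(z)$ be the average of these $k$ responses.

**Step 3.** Let $\bar Z_u$ and $\widehat\Sigma_u$ be the sample mean and covariance, with divisor $n_u$, of the remaining $Z_i$ in sample $u$. Put $d_u(z)=(z-\bar Z_u)^\top\widehat\Sigma_u^{-1}(z-\bar Z_u)$. Define probability densities $\widehat f_u$ and a score $\widehat e$ by
$$\widehat f_u(z)\propto\Big\{1-\frac{d_u(z)}{n_u-1}\Big\}_+^{(n_u-m-3)/2},\qquad \widehat e=\frac{n_1\widehat f_1}{n_0\widehat f_0+n_1\widehat f_1}. \tag{2.2}$$

**Step 4.** With $\widehat e_i=\widehat e(Z_i)$ and $\widehat r_i=\widehat r(Z_i)$, put
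$$w_i(t)=\frac{(U_i-\widehat e_i)\widehat r_i}{1-\widehat e_i+t^2\widehat e_i},\qquad \widehat\theta(t)=\frac{\sum_i w_i(t)U_iY_i}{\sum_i w_i(t)\{\widehat r_i-(1-U_i)Y_i\}}. \tag{2.3}$$

This solves an empirical version of (2.1). Our first estimator is $\widehat\theta=\widehat\theta(1)$. An estimator is set to one if a step cannot be carried out.

### 2.4 Asymptotic Properties

Fix $\alpha>1$, $0<s\le1$ and a sufficiently large constant $C$.

(A1) $P_0$ and $P_1$ are Gaussian, and $\mathrm{KL}(P_1\|P_0)\le C$.

(A2) $K_0$ has full rank, and its ordered eigenvalues satisfy $\lambda_j\le Cj^{-\alpha}$.

(A3) $|r(x)-r(x')|\le C\|x-x'\|^s$ for all $x,x'$, and $|r(\mu_0)|\le C$.

(A4) $C^{-1}\le\pi\le1-C^{-1}$, $C^{-1}\le\theta\le C$, $E\varepsilon^4\le C$, and $E[e(X)\{1-e(X)\}r^2(X)]\ge C^{-1}$.

Assumption (A1) holds, for some $C$, for every nonsingular Gaussian pair. It does not require $e$ to stay away from zero and one. The eigenfunctions are unknown and may differ between the samples, and no eigenvalue spacing is needed. Assumption (A3) with $s=1$ includes linear functionals with square-integrable slopes. The last part of (A4) requires some signal where the samples overlap.

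Let $\mathcal F=\mathcal F(C,\alpha,s)$ be the set of distributions satisfying (1.1) and (A1)–(A4).

**Theorem 1.** *For $n^{1/4}\le m\le n^{1/2}$, we have $\widehat\theta-\theta=O_p(n^{-1/2}+m^{-\alpha s/2})$ uniformly over $\mathcal F$. In particular, with $m=\lfloor\sqrt n\rfloor$,*
$$\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{F\in\mathcal F}P_F\big\{|\widehat\theta-\theta|>An^{-\min(1/2,\,\alpha s/4)}\big\}=0 .$$

For the converse, fix any error law with mean zero and $E\varepsilon^4\le C$. The case $\varepsilon\equiv0$ is allowed. Let $\mathcal F_0\subset\mathcal F$ be the subclass with this error law, $\pi=1/2$, $\mu_0=\mu_1=0$, and a fixed known $K_0$ with $\lambda_j=j^{-\alpha}$.

**Theorem 2.** *For every $\gamma>\alpha s/4$,*
$$\liminf_{n\to\infty}\ \inf_{\bar\theta}\ \sup_{F\in\mathcal F_0}P_F\big(|\bar\theta-\theta|>n^{-\gamma}\big)\ge1/2,$$
*where the infimum is over all estimators.*

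The submodel with $P_0=P_1$, $r\equiv1$ and normal errors gives the usual lower bound of order $n^{-1/2}$. Hence the minimax exponent over $\mathcal F$ is $\min(1/2,\alpha s/4)$, and uniform root-$n$ estimation is possible exactly when $\alpha s\ge2$.

**Remark 1.** The part of a curve discarded by $\Pi$ has norm $O_p(m^{-(\alpha-1)/2})$, but the bias is only $O_p(m^{-\alpha s/2})$. The reason is that the discarded parts in the two samples can be coupled closely. The transportation inequality bounds their distance through the largest remaining eigenvalue, rather than the sum of the remaining eigenvalues.

The next result shows that the polynomial rate depends on the structure of the predictor laws. Its proof adapts an argument of Robins and Ritov (1997).

**Proposition 2.** *Let $\mathcal F'$ be defined as $\mathcal F$, but without requiring $P_0$ and $P_1$ to be Gaussian. For some $c>0$,*
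$$\liminf_{n\to\infty}\inf_{\bar\theta}\sup_{F\in\mathcal F'}P_F\big\{|\bar\theta-\theta|>c(\log n)^{-1-\alpha s/2}\big\}\ge1/2 .$$

## 3. Semiparametric Efficiency

Suppose first that $\varepsilon$ is normal with $\sigma>0$. For bounded Lipschitz $h$, the path $(\theta+t,r+th)$ has score $(Ur+\theta^Uh)\varepsilon/\sigma^2$ and information
$$I_h=\sigma^{-2}E\{e(r+\theta h)^2+(1-e)h^2\}. \tag{3.1}$$
Here and below we suppress the argument $X$. Such functions $h$ are $s$-Hölder and are dense in $L_2$ of the law of $X$. The scores for $\pi,P_0,P_1$ and $\sigma$ are orthogonal to all functions of the form $g(U,X)\varepsilon$. Minimizing (3.1) pointwise therefore gives the efficient score and information in the normal-error model with $C$ unrestricted:
$$\dot l^*_\theta=\frac{U(1-e)-(1-U)\theta e}{\sigma^2(1-e+\theta^2e)}\,r\varepsilon,\qquad I(\theta)=\frac1{\sigma^2}E\Big\{\frac{e(1-e)r^2}{1-e+\theta^2e}\Big\}. \tag{3.2}$$
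When $e\equiv\pi$, these are (3.13) and (3.14) of Xu, Zhang, and Liang (2019). Define the updated estimator $\widehat\theta^*=\widehat\theta(\widehat\theta)$.

**Theorem 3.** *Let $\alpha s>2$ and $m=\lfloor\sqrt n/\log n\rfloor$. For every fixed $F\in\mathcal F$ with $\sigma>0$, whether or not the errors are normal,*
$$\sqrt n(\widehat\theta^*-\theta)=\frac1{\sqrt n}\sum_{i=1}^nI^{-1}(\theta)\,\dot l^*_\theta(Y_i,X_i,U_i)+o_p(1)\xrightarrow{d}N\big(0,I^{-1}(\theta)\big).$$
*In particular, $\widehat\theta^*$ is semiparametrically efficient under normal errors.*

**Remark 2.** By (A4), $I(\theta)$ is bounded away from zero on $\mathcal F$ for all $\alpha$ and $s$. Thus, when $\alpha s<2$, uniform root-$n$ estimation fails even though the information bound is uniformly finite.

## 4. Hypothesis Testing

Consider $H_0:\theta=\theta_0$. For $\theta_0=1$, this says that the responses in the two samples differ only because their curves do. Put
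$$\widehat\sigma^2=\frac1{n_0}\sum_i(1-U_i)(Y_i-\widehat r_i)^2,\qquad \widehat I=\frac1{n\widehat\sigma^2}\sum_iw_i(\widehat\theta)\{\widehat r_i-(1-U_i)Y_i\}.$$
Section S4 shows that $\widehat I\to I(\theta)$ in probability under the conditions of Theorem 3. Under those conditions and $H_0$, the statistic $T_n=(n\widehat I)^{1/2}(\widehat\theta^*-\theta_0)$ is therefore asymptotically standard normal. This yields a Wald test and, by inversion, a confidence interval.

## 5. Extension to Nonproportional Functionals

We now drop (1.1) and estimate $\psi=E\{r(X)\}$, the mean response of sample $0$ standardized to the pooled population of curves. We assume the following.

(B1) $0<\pi<1$, $E(Y\mid X,U=0)=r(X)$, and $E[\{Y-r(X)\}^4\mid X,U=0]\le C$.

(B2) $E_0(dP_1/dP_0)^\nu<\infty$ for some $\nu>4$.

Let $g_u$ be the $N(\bar Z_u,\widehat\Sigma_u)$ density and $B=\{z:\widehat f_0(z)\ge g_0(z)/2\}$. Define
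$$\widehat v=1+\frac{n_1\widehat f_1}{n_0\widehat f_0}1_B,\qquad \widehat\psi=\frac1n\sum_i\big\{\widehat r_i+(1-U_i)\widehat v(Z_i)(Y_i-\widehat r_i)\big\}.$$

**Theorem 4.** *Let $\alpha s>2$ and $m=\lfloor\sqrt n/\log n\rfloor$. For every fixed distribution satisfying (A1)–(A3), (B1) and (B2),*
$$\sqrt n(\widehat\psi-\psi)=\frac1{\sqrt n}\sum_{i=1}^n\Big[r(X_i)-\psi+\frac{(1-U_i)\{Y_i-r(X_i)\}}{1-e(X_i)}\Big]+o_p(1).$$

Thus $\widehat\psi$ behaves like the augmented weighting estimator with known $r$ and $e$, whose variance is the nonparametric bound (Hahn, 1998). Suppose the assumptions also hold with the samples interchanged. Then the difference of the two estimators is root-$n$ normal for
$$E\{E(Y\mid X,U=1)-E(Y\mid X,U=0)\},$$
which is the average treatment effect under unconfoundedness.

## 6. Discussions

For nonsingular Gaussian predictor laws, two Hölder functionals can be compared far more accurately than either can be estimated. The exponent $\alpha s/4$ reflects the roughly $\sqrt n$ directions in which a covariance difference can be adjusted for.

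Some questions remain. For $\alpha s<2$ we have determined the exponent, but not a possible factor $n^{o(1)}$. At $\alpha s=2$ we obtain the root-$n$ rate, but not efficiency. We have not studied the benefit of smoothness $s>1$, or sparsely observed curves. Our results also do not replace those of Xu, Zhang, and Liang (2019), which allow non-Gaussian predictors in the linear model with $P_0=P_1$.

## Supplementary Materials

### S1. Three Lemmas

In Sections S1 and S2, stochastic orders are uniform over $\mathcal F$, and constants in $\lesssim$ depend only on $(C,\alpha,s)$. In the analysis of the estimators, expectations are conditional on the reserved observations unless stated otherwise, and $\mathbb P_n$ is the average over the remaining ones. We work on the event that $n_u\ge nP(U=u)/2$ for $u=0,1$, whose probability tends to one.

Let $\omega$ and $\delta$ be the operator norm and trace of $(I-\Pi)K_0(I-\Pi)$. Put $\bar r_u(z)=E_u\{r(X)\mid Z=z\}$. Assumptions (A2) and (A3) give $E_0r^4\lesssim1$.

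**Lemma 1.**

(a) *$\omega=O_p(m^{-\alpha})$ and $\delta=O_p(m^{1-\alpha})$.*

(b) *$E_1(\bar r_1-\bar r_0)^2\lesssim\omega^s$ and $E_u\{(r-\bar r_u)^4\mid Z\}\lesssim\delta^{2s}$.*

(c) *$E_0(\widehat r-r)^4=o_p(1)$.*

*Proof.* (a) We follow Halko, Martinsson, and Tropp (2011). In the eigenbasis of $K_0$, split the columns of $K_0^{1/2}$ as $(A_1,A_2)$, where $A_1$ has $\lfloor m/2\rfloor$ columns. The range of $\Pi$ is that of $A_1\Omega_1+A_2\Omega_2$, where $\Omega_1,\Omega_2$ have $m$ columns and independent standard normal entries. Multiplying by the right inverse $\Omega_1^+$ gives $(I-\Pi)A_1=-(I-\Pi)A_2\Omega_2\Omega_1^+$. Hence
$$\omega^{1/2}\le\|A_2\|+\|A_2\Omega_2\|\,\|\Omega_1^+\|.$$
Standard Gaussian matrix bounds (Section 10 of that paper) give $\|\Omega_1^+\|=O_p(m^{-1/2})$ and, averaging over $\Omega_2$,
$$E\|A_2\Omega_2\|\le\|A_2\|_{\rm HS}+\sqrt m\,\|A_2\|\lesssim m^{(1-\alpha)/2}.$$
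This proves the bound on $\omega$. Compression does not increase eigenvalues, so $\delta\le m\omega+\sum_{j>m}\lambda_j$.

(b) Apply (A1) to the laws of $\langle h,X\rangle$, $h\neq0$. Their variance ratio $v$ satisfies $v-1-\log v\le2C$. Thus $cK_0\preceq K_1\preceq c^{-1}K_0$ for some $c>0$, and $Z$ is nondegenerate in both samples. Given $Z$ and $U=u$, the curve is Gaussian with covariance $K_{u|Z}$, where
$$\langle h,K_{u|Z}h\rangle=\min_{g\in\operatorname{ran}\Pi}\langle h-g,K_u(h-g)\rangle .$$
Therefore $cK_{1|Z}\preceq K_{0|Z}\preceq(I-\Pi)K_0(I-\Pi)$. A centered Gaussian element $G$ satisfies $E\|G\|^4\le3(E\|G\|^2)^2$. With (A3), this gives the second assertion.

Talagrand's (1996) inequality, after a linear change of variables, states that
$$W_2^2\big(Q,N(\mu,K)\big)\le2\|K\|\,\mathrm{KL}\big(Q\|N(\mu,K)\big)$$
for every law $Q$, where $W_2$ is the quadratic Wasserstein distance. Applied to the conditional laws, it gives
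$$|\bar r_1(z)-\bar r_0(z)|^2\le C^2\big[2\omega\,\mathrm{KL}\{P_1(\cdot\mid z)\|P_0(\cdot\mid z)\}\big]^s .$$
By the chain rule, the conditional divergence has $P_1$-mean at most $C$. Jensen's inequality gives the first assertion.

(c) Condition on $\Pi$ only. Let $X\sim P_0$ be a new curve, and let $X_*$ be its selected neighbor in a block $X_1,\dots,X_k$. Then
$$\|X-X_*\|\le\min_j\|X-X_j\|+\max_j\|(I-\Pi)(X-X_j)\|.$$
The second term has fourth moment at most $12k\delta^2=o_p(1)$. In the Karhunen–Loève expansion, the first term increases when each $\lambda_j$ is replaced by $Cj^{-\alpha}$. For that single law, its fourth moment tends to zero as $k\to\infty$ by dominated convergence. The average of the $k$ selected errors has fourth moment $O(k^{-2})$. Now use (A3) and the Minkowski and Markov inequalities. ∎

Let $\mathcal S$ be generated by the reserved observations, all labels, and $(\bar Z_u,\widehat\Sigma_u)$, $u=0,1$. Put
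$$\widehat p_u=\frac{n_u}{n}\widehat f_u,\qquad \widehat q=\frac{\widehat p_0\widehat p_1}{\widehat p_0+\widehat p_1}=\widehat e\,\widehat p_0=(1-\widehat e)\widehat p_1,$$
with $0/0=0$.

**Lemma 2.** *Let $h(u,z)$, which may depend on $\mathcal S$, be conditionally square-integrable. Then*
$$E(\mathbb P_nh\mid\mathcal S)=\sum_u\int h(u,\cdot)\widehat p_u,\qquad \operatorname{Var}(\mathbb P_nh\mid\mathcal S)\le\frac3nE(\mathbb P_nh^2\mid\mathcal S).$$

*Proof.* The two samples are independent given $\mathcal S$. Fix $u$ and put $N=n_u-1$. The centered data in sample $u$ are $Gx_i$ times a common constant, where $G$ has $N$ independent, identically distributed centered Gaussian columns, and the $x_i\in\mathbb R^N$ are unit vectors with $\langle x_i,x_j\rangle=-1/N$ for $i\ne j$. The law of $G$ is invariant under right multiplication by orthogonal matrices. So, given $\mathcal S$, the data are jointly distributed as
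$$\bar Z_u+\sqrt N\,\widehat\Sigma_u^{1/2}(I_m,0)\,Ox_i,$$
where $O$ is Haar distributed on the orthogonal group. The first $m$ coordinates of a uniform unit vector have density proportional to $(1-\|y\|^2)_+^{(N-m-2)/2}$. Hence $Z_i$ has conditional density $\widehat f_u$.

For the variance we use spherical harmonics, as in the analysis of Kac's model by Carlen, Carvalho, and Loss (2003). If $H$ has harmonic components $H_l$, the Funk–Hecke formula gives
$$\operatorname{Cov}\{H(Ox_i),H(Ox_j)\}=\sum_{l\ge1}\|H_l\|^2G_l(-1/N).$$
Here $G_l(t)=E(t+\mathrm i\sqrt{1-t^2}\,\zeta)^l$ is the normalized Gegenbauer polynomial, and $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{N-1}$. At $t=-1/N$ we have $G_1(t)<0$, and for $l\ge2$,
$$|G_l(t)|\le t^2+\frac{1-t^2}{N-1}\le\frac2N .$$
Thus $\operatorname{Var}\sum_iH(Ox_i)\le3n_u\operatorname{Var}H(Ox_1)$. Add the contributions of the two samples. ∎

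For functions of $z$ alone, Lemma 2 gives
$$E\{\mathbb P_n(U-\widehat e)h\mid\mathcal S\}=0. \tag{S.1}$$
If $h\ge0$ is determined by the reserved observations, it also gives
$$E\int h\widehat p_u\le E_uh,\qquad E\,\mathbb P_n|U-\widehat e|h=2E\int h\widehat q\le2E_0h. \tag{S.2}$$

Let $f_u$ be the true density of $Z$ in sample $u$, and recall that $g_u$ is the fitted normal density. Part (a) below is a comparison of the kind in Diaconis and Freedman (1987).

**Lemma 3.**

(a) *For a constant $c_1$, we have $\widehat f_u\le e^{c_1m^2/n}g_u$ everywhere, and $\widehat f_u\ge e^{-c_1(m^2+d_u^2)/n}g_u$ wherever $d_u\le(n_u-1)/2$.*

(b) *For each fixed real $p$, $\log\int f_u(g_u/f_u)^p=O_p(m^2/n)$.*

(c) *For each $\eta>0$ there is $c_\eta>0$ such that, for large $n$, $\int f_u1\{\widehat f_u<c_\eta f_u\}\le\eta$ with probability at least $1-\eta$.*

(d) *If $m^2/n\to0$, then $\int|\widehat f_u-f_u|=o_p(1)$.*

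*Proof.* With $N=n_u-1$ and $d=d_u(z)$,
$$\frac{\widehat f_u}{g_u}=\frac{\Gamma(N/2)}{\Gamma\{(N-m)/2\}(N/2)^{m/2}}\times e^{d/2}(1-d/N)_+^{(N-m-2)/2}.$$
The logarithm of the first factor is $O(m^2/N)$, because $\log x-1/x\le(\log\Gamma)'(x)\le\log x$. The logarithm of the second is largest at $d=m+2$, where it is at most $(m+2)^2/(2N)$. For $d\le N/2$ it is at least $-d^2/(2N)$. This proves (a).

For (b), transform $f_u$ to the standard normal density. Then
$$\|\bar Z_u\|^2+\|\widehat\Sigma_u-I\|_{\rm HS}^2=O_p(m^2/n),\qquad\|\widehat\Sigma_u-I\|=o_p(1).$$
After diagonalizing $\widehat\Sigma_u$, the integral factors. A coordinate with fitted mean $\mu$ and variance $1+x$ contributes
$$\frac{1-p}2\log(1+x)-\frac12\log\{1+(1-p)x\}+\frac{p(p-1)\mu^2}{2\{1+(1-p)x\}}=O(x^2+\mu^2)$$
to its logarithm. Summing proves (b).

For (c), note that $\int f_ud_u=O_p(m)$. By (b) with $p=-1$, also $\int f_u(f_u/g_u)=O_p(1)$. Markov's inequality shows that $d_u/m$ and $f_u/g_u$ are bounded outside a set of arbitrarily small $f_u$-probability. Now apply the lower bound in (a).

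For (d), the upper bound in (a) gives $\int|\widehat f_u-g_u|\le2(e^{c_1m^2/n}-1)$. Part (b) with $p=2$ gives $\int|g_u-f_u|=o_p(1)$. ∎

### S2. Proof of Theorem 1

Let $t\in T=[(2C)^{-1},2C]$ and $D(t)=\mathbb P_nw(t)\{\widehat r-(1-U)Y\}$. Rearranging (2.3) gives
$$\widehat\theta(t)-\theta=\frac{\theta\,\mathbb P_nw(t)(\theta^{-U}Y-\widehat r)}{D(t)}=\frac{\theta\sum_{j=1}^4R_j(t)}{D(t)}, \tag{S.3}$$
where
$$R_1=\mathbb P_nw\,\theta^{-U}\varepsilon,\quad R_2=\mathbb P_nw(r-\bar r_U),\quad R_3=\mathbb P_nw(\bar r_0-\widehat r),\quad R_4=\mathbb P_nwU(\bar r_1-\bar r_0).$$

The weight $w(t)$ is $U-\widehat e$ times an $\mathcal S$-measurable function of $Z$ bounded by a multiple of $|\widehat r|$. By (S.2), $E\,\mathbb P_nw^2\lesssim E_0\widehat r^2=O_p(1)$. Given all $(U_i,Z_i)$, the summands of $R_1$ are independent and centered, as are those of $R_2$. Hence
$$ER_1^2=O_p(n^{-1}),\qquad ER_2^2=O_p(n^{-1}\delta^s)=o_p(n^{-1}).$$
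By (S.1), $R_3$ has conditional mean zero given $\mathcal S$. Lemmas 1 and 2 and (S.2) give
$$ER_3^2\lesssim n^{-1}E_0\{\widehat r^2(\bar r_0-\widehat r)^2\}=o_p(n^{-1}).$$
The Cauchy–Schwarz inequality and Lemma 1(b) give $E|R_4|=O_p(\omega^{s/2})$.

These moment bounds are uniform in $t$. They also hold for $R_j'(t)$, since $w'(t)$ has the same form as $w(t)$. From $\sup_T|R_j|\le|R_j(1)|+\int_T|R_j'|$ we obtain
$$\sup_T|R_1|=O_p(n^{-1/2}),\quad\sup_T(|R_2|+|R_3|)=o_p(n^{-1/2}),\quad\sup_T|R_4|=O_p(m^{-\alpha s/2}). \tag{S.4}$$

It remains to show that $1/D(1)=O_p(1)$. Replacing $Y$ by $\bar r_0(Z)$ changes $D(1)$ by $O_p(n^{-1/2})$, by the argument for $R_1$ and $R_2$. Lemma 2 and (S.2) then yield
$$D(1)=\int\widehat q\,\widehat r\,\bar r_0+O_p(n^{-1/2})=\int\widehat q\,\widehat r^2+o_p(1).$$
Put $p_u=P(U=u)f_u$, $q=p_0p_1/(p_0+p_1)$ and $e_Z=E(e\mid Z)=p_1/(p_0+p_1)$. Jensen's inequality, (A4) and Lemma 1(c) give
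$$\int q\widehat r^2=E\{e_Z(1-e_Z)\widehat r^2\}\ge E\{e(1-e)\widehat r^2\}\ge C^{-1}-o_p(1).$$
Outside $\bigcup_u\{\widehat f_u<c_\eta f_u\}$ we have $\widehat q\ge c_\eta q/2$. Since $q\le\min(f_0,f_1)$, Lemma 3(c) shows that, with probability at least $1-2\eta$,
$$\int\widehat q\,\widehat r^2\ge\frac{c_\eta}2\Big\{\int q\widehat r^2-(2\eta E_0\widehat r^4)^{1/2}\Big\}.$$
With probability tending to one, $E_0\widehat r^4$ is below a fixed constant. So for all small $\eta$ the right side is bounded away from zero. Thus $1/D(1)=O_p(1)$, and (S.3) and (S.4) complete the proof. ∎

### S3. Proof of Theorem 2

We construct two priors, with different values of $\theta$, whose induced data distributions merge in total variation. Notation introduced in this section is local. Choose $0<\kappa<1/4$ with $(1/2+\kappa)\alpha s/2<\gamma$, and put
$$M=\lceil n^{1/2+\kappa}\rceil,\quad L=\lceil3\log_2n\rceil,\quad\tau=M^{-\alpha s/2}L^{-3},\quad\rho=n^{-\kappa/2},\quad J=\lceil12/\kappa\rceil .$$
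Constants may depend on $\kappa$.

**Step 1. Two auxiliary functions.** Let $\varphi$ be the standard normal density. The functions $\varphi^{(j)}(\cdot-u)$, for $u\in\{0,1\}$ and $0\le j\le2J$, are linearly independent, because $e^x$ is not a rational function. Their span therefore contains a function $\chi$, necessarily bounded and Lipschitz, with
$$\int\chi(x)\varphi^{(j)}(x-u)\,dx=u\,1\{j=0\}.$$
(Vanishing Hermite coefficients are a familiar way of hiding a direction; see, for example, Damian et al., 2024.)

Let $\Phi(\mu,v)=E\chi\{N(\mu,v)\}$. Then $\Phi(u,1)=u$. Since $\partial_v\Phi=\partial_\mu^2\Phi/2$, all derivatives of orders $1,\dots,J$ vanish at $(u,1)$. Near that point,
$$|\Phi(\mu,v)-u|\lesssim(|\mu-u|+|v-1|)^J. \tag{S.5}$$

Let $f(w)=e^{-|w|}/2$ be the Laplace density and $F$ its distribution function. Put $B_0=\max(1,\sup|\chi|)$, and choose $c_0>0$ with $B_0(e^{c_0}-1)\le1/2$. For $|t|\le B_0$, define
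$$F_t(w)=(1-t)F(w)+tF(w+c_0),\qquad Q(t,w)=F_t^{-1}\{F(w)\}.$$
The derivative $f_t$ of $F_t$ lies between $f/2$ and $3f/2$, so $F_t$ is a distribution function. Since $f=\min(F,1-F)$, we have $f(w)/f(Q)\in[1/2,3/2]$. Implicit differentiation then gives
$$|Q|\le|w|+\log2,\qquad0<\partial_wQ\le3,\qquad|\partial_tQ|\le2c_0e^{c_0}. \tag{S.6}$$
Because $F_t$ is affine in $t$, we have the following property:

(P) If $W$ is Laplace and independent of $t\in[-B_0,B_0]$, then $Q(t,W)$ has distribution function $F_{Et}$.

**Step 2. The priors.** Let $a(x),b(x)\in\mathbb R^M$ be the standardized principal component scores of $x$ under $P_0$, with indices $1,\dots,M$ and $M+1,\dots,2M$ respectively. Let $A_0,\dots,A_{2L}$ be independent $M\times M$ matrices with independent $N(0,M^{-2})$ entries. Under both priors, $P_1$ is the Gaussian law obtained from $P_0$ by replacing $b$ with $b+A_0a$.

Let $\tilde a,\tilde b$ be the projections of $a,b$ onto the ball of radius $2\sqrt M$. Define
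$$\xi_l(x)=\tilde b(x)^\top A_l\tilde a(x),\qquad t_l(x)=2\operatorname{dist}\{L\xi_l(x),\mathbb Z\},$$
$$W(x)=L\log\frac{\max(t_1,\dots,t_L,1/2)}{\max(t_{L+1},\dots,t_{2L},1/2)} .$$
The priors are
$$H_0:\ \theta=1,\ \ r=\exp(\tau W);\qquad H_1:\ \theta=e^{c_0\tau},\ \ r=\exp[\tau Q\{\chi(\xi_0),W\}].$$

With probability tending to one, $\max_l\|A_l\|\le3M^{-1/2}$. We check that the distribution then lies in $\mathcal F_0$ for large $n$. First, $\mathrm{KL}(P_1\|P_0)=\|A_0\|_{\rm HS}^2/2\le9/2$. Next, each $\xi_l$ has Lipschitz constant at most $12(2M)^{\alpha/2}$. Also $|W|\le L$, and $W$ has Lipschitz constant $O(L^2M^{\alpha/2})$. By (S.6), under either prior $\log r$ is $O(\tau L)$ uniformly and has Lipschitz constant $O(\tau L^2M^{\alpha/2})$. Thus $r\to1$ uniformly, and its $s$-Hölder constant is
$$O\{(\tau L)^{1-s}(\tau L^2M^{\alpha/2})^s\}=O(1/L).$$
Finally, the Bretagnolle–Huber inequality gives
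$$E\{e(X)(1-e(X))\}\ge\frac14\int\min(dP_0,dP_1)\ge\frac18\exp(-9/2),$$
so (A4) holds for large $C$.

**Step 3. Conditioning on the design.** The design $\mathcal D=\{(X_i,U_i)\}_{i\le n}$ has the same law under both priors. Write $a_i=a(X_i)$ and $b_i=b(X_i)=U_iA_0a_i+g_i$, where the $a_i$ and $g_i$ are independent standard normal vectors. With probability tending to one,
$$\max_i(\|a_i\|\vee\|b_i\|)\le2\sqrt M,\qquad\max_i\|A_0a_i\|\le6,\qquad\Big\|\sum_ia_ia_i^\top\Big\|\le9n. \tag{S.7}$$

Given $\mathcal D$, the matrices remain independent, and $A_1,\dots,A_{2L}$ keep their prior laws. By the conjugate normal calculation, the rows of $A_0$ are independent Gaussian vectors with covariance
$$V=\Big(M^2I+\sum_iU_ia_ia_i^\top\Big)^{-1},$$
and $E(A_0\mid\mathcal D)=(\sum_iU_ib_ia_i^\top)V$. Define $\mathbf U=(U_1,\dots,U_n)^\top$ and
$$G_{ij}=M^{-2}\langle a_i,a_j\rangle\langle b_i,b_j\rangle,\qquad\Sigma_{ij}=(a_i^\top Va_j)\langle b_i,b_j\rangle .$$
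When the first bound in (S.7) holds, the vectors $(\xi_l(X_i))_{i\le n}$ are conditionally independent. Their laws are $N(\Sigma\mathbf U,\Sigma)$ for $l=0$ and $N(0,G)$ for $l\ge1$. We claim that, with probability tending to one,
$$\|G-I\|\le\rho,\qquad\|\Sigma-I\|\le\rho,\qquad\max_i|(\Sigma\mathbf U)_i-U_i|\le\rho. \tag{S.8}$$

We use Theorem 5.62 of Vershynin (2012). It states that, for independent isotropic vectors $y_1,\dots,y_n\in\mathbb R^N$ of length $\sqrt N$, with $N\ge n$,
$$E\big\|(N^{-1}\langle y_i,y_j\rangle)_{ij}-I\big\|\lesssim\sqrt{\frac{\mathfrak m\log n}N},\qquad\mathfrak m=\frac1NE\max_i\sum_{j\ne i}\langle y_i,y_j\rangle^2 .$$
Take $N=M^2$ and $y_i=M(a_i/\|a_i\|)\otimes(g_i/\|g_i\|)$. The inner product of two independent uniform unit vectors is sub-Gaussian with scale $M^{-1/2}$, so $\mathfrak m\lesssim n\log^2n$. Moreover, $\|a_i\|^2/M$ and $\|g_i\|^2/M$ are $1+O_p\{(\log n/M)^{1/2}\}$ uniformly in $i$. The Gram matrix of the vectors $M^{-1}a_i\otimes g_i$ is therefore within $O_p(n^{-\kappa}\log^{3/2}n)$ of $I$.

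For positive semidefinite matrices, Schur's inequality gives $\|S\circ S'\|\le\|S\|\max_iS'_{ii}$. By (S.7), the Gram matrix of the vectors $M^{-1}a_i\otimes U_iA_0a_i$ thus has norm $O(n/M^2)=O(n^{-2\kappa})$. Adding these vectors changes singular values by $O(n^{-\kappa})$, and so $\|G-I\|=o_p(\rho)$. Since $(1-9n/M^2)I\preceq M^2V\preceq I$, we also have $(1-9n/M^2)G\preceq\Sigma\preceq G$. Hence $\|\Sigma-I\|=o_p(\rho)$.

For the last bound in (S.8), put $c_{ij}=U_ja_i^\top Va_j$ and write
$$(\Sigma\mathbf U)_i-\Sigma_{ii}U_i=\langle b_i,v_i\rangle,\qquad v_i=\sum_{j\ne i}c_{ij}g_j+A_0\sum_{j\ne i}c_{ij}a_j .$$
By (S.7), $\sum_jc_{ij}^2\le9n\|Va_i\|^2\lesssim n/M^3$. Condition on the $a_j$, the labels and $A_0$. A Gaussian tail bound shows that the first sum in $v_i$ has norm $O_p(\sqrt n/M)$ uniformly in $i$. The second term has norm
$$O\{M^{-1/2}\,n^{1/2}\,(n/M^3)^{1/2}\}=O(n/M^2).$$
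Since $g_i$ is conditionally independent of $v_i$, another union bound gives, with probability tending to one,
$$\max_i|\langle b_i,v_i\rangle|\le(6+2\sqrt{\log n})\max_i\|v_i\|=o_p(\rho).$$
This proves (S.8).

**Step 4. The responses.** Fix a design satisfying (S.8) and the first bound in (S.7). Since $G,\Sigma\succeq(1-\rho)I$, we may represent
$$\xi_l(X_i)=\eta_{li}+(1-\rho)^{1/2}\zeta_{li},$$
where the $\zeta_{li}$ are independent standard normal variables, independent of the Gaussian array $\eta$. Each $\eta_{0i}$ has mean within $\rho$ of $U_i$ and variance at most $2\rho$. So $\max_i|\eta_{0i}-U_i|\le\rho^{1/3}$ with probability $1-o(1)$, uniformly over these designs. Condition on such an $\eta$. All the variables $\xi_l(X_i)$ are now independent.

By the Fourier series of the wrapped normal density, $L\xi_l(X_i)$ modulo one is within $O(e^{-L^2})$ of uniform in total variation. The same holds for $t_l(X_i)$. For $L$ independent uniform variables, $-L$ times the logarithm of their maximum is standard exponential, and the maximum is below $1/2$ with probability $2^{-L}$. Hence $W(X_i)$ is within $O(n^{-3})$ of Laplace in total variation, and it is independent of $\xi_0(X_i)$.

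Put $S_i=\tau^{-1}\log\{\theta^{U_i}r(X_i)\}$. Under $H_0$, $S_i=W(X_i)$. Under $H_1$, property (P) shows that the law of $S_i-c_0U_i$ is within $O(n^{-3})$ of $F_{\bar t_i}$, where $\bar t_i=\Phi(\eta_{0i},1-\rho)$. By (S.5), the total variation distance between $F_{\bar t_i}$ and $F_{U_i}$ is at most
$$|\bar t_i-U_i|\lesssim\rho^{J/3}\le n^{-2}.$$
Now $F_u$ is the law of a Laplace variable minus $c_0u$. Under either prior, therefore, $(S_1,\dots,S_n)$ is conditionally within $O(1/n)$ of an independent Laplace sample.

Since $Y_i=\exp(\tau S_i)+\varepsilon_i$, the two data distributions have total variation distance $o(1)$, whatever the error law. The two values of $\theta$ differ by at least $c_0\tau$, which exceeds $2n^{-\gamma}$ for large $n$. For any estimator, the two prior-averaged probabilities of an error exceeding $n^{-\gamma}$ thus sum to at least $1-o(1)$. Both priors put mass $1-o(1)$ on $\mathcal F_0$, and the theorem follows. ∎

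### S4. Proof of Theorem 3

We first show that
$$\mathbb P_n|\widehat e-e|=o_p(1). \tag{S.9}$$
We have
$$(\widehat p_0+\widehat p_1)|\widehat e-e_Z|=|(1-e_Z)\widehat p_1-e_Z\widehat p_0|\le\sum_u|\widehat p_u-p_u|.$$
Lemmas 2 and 3(d) therefore give $\mathbb P_n|\widehat e-e_Z|=o_p(1)$.

Next, $(I-\Pi)(X-\mu_0)\to0$ in probability under $P_0$ by Lemma 1(a), and under $P_1$ by absolute continuity. For bounded Lipschitz $h$,
$$E(e-e_Z)^2\le E[e-h\{\mu_0+\Pi(X-\mu_0)\}]^2=E(e-h)^2+o_p(1).$$
Such $h$ are dense, so $E(e-e_Z)^2=o_p(1)$. This proves (S.9).

Writing $\widehat r-r=(\widehat r-\bar r_0)+(\bar r_0-r)$ and using (S.2) and Lemma 1 gives
$$\mathbb P_n|U-\widehat e|(\widehat r-r)^2=o_p(1). \tag{S.10}$$
Let $w^\circ=(U-e)r/(1-e+\theta^2e)$. The map $x\mapsto(u-x)/(1-x+\theta^2x)$ is Lipschitz on $[0,1]$ and bounded by a multiple of $|u-x|$. Also $Er^4<\infty$. Hence (S.9) and (S.10) imply
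$$\mathbb P_n\{w(\theta)-w^\circ\}^2=o_p(1),\qquad\mathbb P_n|w(\theta)(\widehat r-r)|=o_p(1).$$
The errors are independent of the weights, so
$$\theta R_1(\theta)=\mathbb P_n\theta^{1-U}w^\circ\varepsilon+o_p(n^{-1/2})=\sigma^2\,\mathbb P_n\dot l_\theta^*+o_p(n^{-1/2}).$$
Similarly,
$$D(\theta)=\mathbb P_nw^\circ\{r-(1-U)Y\}+o_p(1)=\sigma^2I(\theta)+o_p(1).$$

Theorem 1 gives $\widehat\theta\to\theta$ in probability. By (S.2), $\sup_T|D'|=O_p(1)$, so $D(\widehat\theta)=D(\theta)+o_p(1)$. By the moment bound for $R_1'$,
$$|R_1(\widehat\theta)-R_1(\theta)|^2\le|\widehat\theta-\theta|\int_T(R_1')^2=o_p(n^{-1}).$$
Since $\alpha s>2$, we have $m^{-\alpha s/2}=o(n^{-1/2})$. Substitution in (S.3), using (S.4), proves the expansion, and the central limit theorem gives the limit. Under normal errors the influence function is the efficient one, which implies regularity and efficiency (Bickel et al., 1998).

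Finally, Lemma 1(c) gives $\widehat\sigma^2\to\sigma^2$ in probability. So $\widehat I=D(\widehat\theta)/\widehat\sigma^2$ is consistent. ∎

### S5. Proof of Theorem 4

The proofs of Lemmas 1–3 and (S.9) use only (A1)–(A3) and (B1). Let $\ell=f_1/f_0$. By Jensen's inequality and (B2), $E_0\ell^\nu$ is bounded. Choose $p>2$ with $4p/(p-2)\le\nu$, and write
$$\int\frac{g_1^4}{g_0^3}=E_0\Big[\ell^{4-1/p}\,\{\ell(g_1/f_1)^{4p}\}^{1/p}\,(f_0/g_0)^3\Big].$$
Hölder's inequality with exponents $p/(p-2),p,p$ and Lemma 3(b) show that this is $O_p(1)$. Lemma 3(a) and the definition of $B$ now give
$$\int\widehat p_0\widehat v^4=O_p(1),\qquad\mathbb P_n(1-U)\widehat v^4=O_p(1). \tag{S.11}$$

Lemma 3(a) also gives $B^c\subset\{d_0>c\sqrt n\}$ for some $c>0$ and large $n$. Under $g_0$, $d_0$ is chi-squared with $m=o(\sqrt n)$ degrees of freedom. Hence $\int_{B^c}g_0\le2^{m/2}e^{-c\sqrt n/4}$. Another application of Hölder's inequality yields
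$$\int_{B^c}(\widehat f_0+\widehat f_1)\lesssim\int_{B^c}g_0+\Big(\int\frac{g_1^4}{g_0^3}\Big)^{1/4}\Big(\int_{B^c}g_0\Big)^{3/4}=o_p(n^{-1}). \tag{S.12}$$

Put $\beta=(1-U)\widehat v-1$ and $\Delta=\bar r_0-\widehat r$. Then
$$\widehat\psi-\mathbb P_nr=\mathbb P_n(1-U)\widehat v(Y-r)+\mathbb P_n\beta(r-\bar r_U)+\mathbb P_n\beta\Delta-\mathbb P_nU(\bar r_1-\bar r_0).$$
The last term is $O_p(\omega^{s/2})=o_p(n^{-1/2})$. Given all $(U_i,Z_i)$, the second term is centered, with variance $O_p(\delta^s/n)$ by (S.11).

For the third term, Lemma 1 gives $E_0\Delta^4=o_p(1)$, and so $E_1\Delta^2\le(E_0\ell^2E_0\Delta^4)^{1/2}=o_p(1)$. By Lemma 2, its mean given $\mathcal S$ is $-\int_{B^c}\widehat p_1\Delta$. This is $o_p(n^{-1/2})$ by the Cauchy–Schwarz inequality, (S.2) and (S.12). Its variance given $\mathcal S$ is at most
$$\frac3n\Big(\int\widehat p_0\widehat v^2\Delta^2+\int\widehat p_1\Delta^2\Big)=o_p(n^{-1}),$$
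by (S.2) and (S.11).

On $B$ we have $\widehat v=1/(1-\widehat e)$, and $e<1$ almost surely. By (S.9) and (S.12), $\widehat v-1/(1-e)$ tends to zero in the empirical measure of sample $0$. The fourth-moment bounds in (S.11) and (B2) strengthen this to
$$\mathbb P_n(1-U)\{\widehat v-1/(1-e)\}^2=o_p(1).$$
Conditioning on the design and using (B1), we may replace $\widehat v$ by $1/(1-e)$ in the first term at a cost of $o_p(n^{-1/2})$. ∎

### S6. Proofs of the Propositions

*Proof of Proposition 1.* Singularity means that $e\in\{0,1\}$ almost surely, so the infimum of (3.1) is zero. Choose a bounded Lipschitz $h$ with $2A^2I_h<1/8$. Consider the points $t=0$ and $t=2A/\sqrt n$ on the path $(\theta+t,r+th)$. The divergence between the corresponding sample laws tends to $2A^2I_h$. By Pinsker's inequality, their total variation distance is eventually at most $1/4$. At one of the two points, the estimation error is therefore at least $A/\sqrt n$ with probability at least $3/8$. ∎

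*Proof of Proposition 2.* Let $X=\sum_jj^{-\alpha/2}\xi_j\phi_j$, with independent symmetric signs $\xi_j$ and an orthonormal basis $\phi_j$. The first $d=\lceil3\log_2n\rceil$ signs divide the support into $2^d$ cells, at mutual distance at least $2d^{-\alpha/2}$. Attach independent variables $V$ to the cells, and put $r=\exp(\tau V)$ with $\tau=d^{-1-\alpha s/2}$. Let $f$ be the Laplace density.

Under the first prior, $V$ has density $f$, $e(X)=1/2$ and $\theta=1$. Under the second, $V$ has density $\{f(v)+f(v+1)\}/2$, and
$$e(X)=\frac{f(V+1)}{f(V)+f(V+1)}\in[1/4,3/4],\qquad\theta=\exp(\tau).$$
In both cases $P_u$ has density between $1/3$ and $3$ with respect to the law of $X$. This gives the divergence and eigenvalue bounds. With probability tending to one, $|V|\le d+1$ in every cell. Then $r$ is uniformly close to one and has $s$-Hölder constant at most $8$. McShane's extension, truncated to the range of $r$, preserves both properties on $L_2(\mathcal I)$. So both priors concentrate on $\mathcal F'$.

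With probability at least $1-n^22^{-d}\to1$, the $n$ curves lie in distinct cells. Given such curves, under either prior the $U_i$ are independent fair Bernoulli variables. The variables $\tau^{-1}\log\{\theta^{U_i}r(X_i)\}$ are independent Laplace, and are independent of the labels. The data distributions therefore merge, while the values of $\theta$ differ by at least $\tau$. ∎
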